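# Minimal-Cost Rehearsal Learning Collapses onto the Most Expensive Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

In the problem of avoiding undesired future (AUF), a decision-maker alters some variables so that an outcome falls in a desired region. The AUF-MICNS algorithm of Du, Qin, Wang and Zhou chooses the cheapest adequate alteration under its current estimates, and updates those estimates by online gradient descent. We ask which variables it ends up altering. For a scalar outcome, a centered quadratic cost and a small constant step size $\eta$, we prove that the loop with one gradient learner almost surely abandons every variable except the *most expensive* one. This holds however the environment drifts, and even if the learner starts at the true parameters. The cause is a statistic that falls whether the prediction error is positive or negative. Random exploration of variance $\rho^2$ makes the estimates accurate only when $\rho^2\gg\eta$, and the collapse survives when $\rho^2\ll\eta$. We give versions for the ensemble estimator and for general rehearsal graphs. Finally, under drift of speed $\Delta$, every small-step tuning of the single-learner loop has risk $\Omega(\Delta^{1/3})$. Recomputing the alteration less often achieves the minimax rate $\Theta(\Delta^{2/5})$.

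## 1 Introduction

Rehearsal learning uses the influence relations among variables to prevent a predicted bad outcome [1, 2]. Suppose that a shop can reach its sales target through discounts or through advertising, and that the two have different costs. Each month the manager picks the cheapest mix believed to suffice, observes the sales, and revises the estimated effects. Du et al. [3] formalized this procedure as AUF-MICNS.

They analyze its two components separately. The estimator tracks drifting parameters if its loss is strongly convex, and the alteration succeeds with the required probability under the estimated parameters. In operation, however, the alterations are also the regressors of the estimator, so the cost coefficients enter the learning dynamics. This raises a question: *which variables does the algorithm alter in the long run?*

Adaptive control suggests that such a loop has a continuum of self-confirming estimates, most of them suboptimal [4, 5]. One might therefore expect the answer to depend on the initial estimate and on the true effects. We find that the cost coefficients alone decide, and that the largest one wins.

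Our contributions are as follows.

1. We identify a pathwise monotone statistic, which we call the *ratchet* (Lemma 3.1). We use it to prove global, almost sure, exponentially fast collapse onto the most expensive variable (Theorem 3.2).
2. We locate the exploration threshold at $\rho^2\asymp\eta$. Below it the cost can exceed the minimum by an arbitrary factor while the success frequency stays on target (Theorem 3.3).
3. We prove collapse for the online ensemble, and a conditional version for general graphs and polytopes (Theorems 3.4 and 3.5).
4. We show that under drift the ratchet costs a polynomial factor even with the best amount of exploration, and that a lazy variant is minimax optimal (Theorem 3.6).

**Organization.** Section 2 recalls the model. Section 3 gives the formulation, algorithms and results. Section 4 discusses related work, Section 5 works through an example, and Section 6 states the limitations. Proofs are in Appendix A.

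## 2 Preliminaries

In a linear structural rehearsal model [2, 3], each variable is a linear function of its parents plus Gaussian noise that is independent of those parents. The coefficients may change from round to round. After seeing a context $x$, the decision-maker sets a fixed collection of variables $Z_1,\dots,Z_d$ to values $z$, which removes their incoming edges.

For a desired region $\mathcal S=\{y:\mathbf My\le\mathbf d\}$, AUF-MICNS solves

$$
\min_z\ z^\top Wz\quad\text{s.t.}\quad \mathbf M\hat\mu(x,z)+\mathbf k\le\mathbf d. \tag{1}
$$

Here $W=\operatorname{diag}(w_1,\dots,w_d)\succ0$ holds the cost coefficients, $\hat\mu$ is the predicted mean outcome, and the margin $\mathbf k$ does not depend on $z$. The margin makes the predicted success probability at least $\tau$. This is Eq. (6) of [3] with zero cost at $z=0$, as in their Bermuda experiment. If (1) is infeasible, we set $z=0$.

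The coefficients of an unaltered variable $V$ with parent vector $p_t$ are estimated by $N$ base learners on a convex domain $\mathcal B$:

$$
\begin{aligned}
e_t^k&=V_t-p_t^\top\hat\theta_t^k, &\hat\theta_{t+1}^k&=\Pi_{\mathcal B}\big[\hat\theta_t^k+\eta_ke_t^kp_t\big],\\
\pi_{t+1,k}&\propto\pi_{t,k}\exp\big(-\alpha(e_t^k)^2/2\big),\qquad &\hat\theta_t&=\textstyle\sum_k\pi_{t,k}\hat\theta_t^k .
\end{aligned} \tag{2}
$$

For $N=1$ this is online gradient descent (OGD) with step size $\eta$.

## 3 The proposed approach

### 3.1 Formulation

All results except Lemma 3.1 and Theorem 3.5 concern the *direct model*

$$
Y_t=a_t^\top x_t+\beta_t^\top\tilde z_t+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,\sigma^2),\quad\sigma>0, \tag{3}
$$

where $\tilde z_t\in\mathbb R^d$ is the executed alteration and $d\ge2$. Write $\theta_t=(a_t,\beta_t)$ and $\hat\theta_t=(\hat a_t,b_t)$. The environment may choose $x_t$ and $\theta_t$ adaptively from the past. We write $\mathbb E_t$ for expectation given the past, $x_t$ and $\theta_t$. The noise is drawn afresh in each round. The environment has *speed* $\Delta$ if $\|\theta_{t+1}-\theta_t\|\le\Delta$ for all $t$.

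The margin is the number $\kappa$ with $\mathbb P(|\varepsilon_t|\le\kappa)=\tau$. The desired region is $\mathcal S=[y_-,y_+]$, where $y_-+2\kappa\le y_+\le\infty$. Put $h=y_-+\kappa$. The domain is

$$
\mathcal B=\{\|a\|\le A\}\times\mathcal D,\qquad \mathcal D=[b_-,R]\times[-R,R]^{d-1},\qquad 0<b_-<R/2 .
$$

We assume the following.

- $Z_1$ is the most expensive variable: $r_i:=w_1/w_i>1$ for all $i\ge2$.
- $\|x_t\|\le1$ and $A<h$, so every round needs an alteration.
- $\theta_t\in\mathcal B$ and $\|\beta_t\|\le\beta_{\max}$. In particular, the sign of the effect of $Z_1$ is known.
- The domain is large: $R\ge 8h\beta_{\max}\sqrt{w_1/w_{\min}}/(h-A)$.

Let $Q(b)=b^\top W^{-1}b$, $h_t=h-\hat a_t^\top x_t$ and $g_t=h-a_t^\top x_t$. Three alterations matter:

$$
z_t=h_t\frac{W^{-1}b_t}{Q(b_t)},\qquad
z_t^\star=g_t\frac{W^{-1}\beta_t}{Q(\beta_t)},\qquad
z_t^\dagger=\Big(\frac{g_t}{\beta_{t,1}},0,\dots,0\Big). \tag{4}
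$$

The first solves (1). The second solves (1) with the true parameters. The third gives the same mean outcome as the second, using only the most expensive variable. Its cost is that of $z_t^\star$ multiplied by

$$
1+\sum_{i\ge2}r_i\,\beta_{t,i}^2/\beta_{t,1}^2, \tag{5}
$$

which can be arbitrarily large.

The positive constants $c,C,\eta_0,\rho_0,\Delta_0$ depend only on the fixed data of each statement, and never on $\eta,\rho,\alpha,\Delta,t$ or $T$. We always take $0<\eta\le\eta_0$. We write $\langle f\rangle=T^{-1}\sum_{t<T}\mathbb Ef_t$.

### 3.2 Algorithms

Let $\xi_t$ be independent and uniform on $\{\pm1\}^d$, and let $\rho\in[0,1]$.

> **Algorithm 1 (AUF-MICNS with optional exploration).** Start each base learner anywhere in $\mathcal B$. In each round, compute $z_t$, execute $\tilde z_t=z_t+\rho\xi_t$, and apply (2) with $V_t=Y_t$ and $p_t=(x_t,\tilde z_t)$.

The method of [3] is the case $\rho=0$. Our remedy, stated for the model without contexts, changes how often the alteration is recomputed.

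> **Algorithm 2 (lazy alteration).** Let $\rho>0$ and $n=\lceil2/(\eta\rho^2)\rceil$. At the start of each block of $n$ rounds, project $b_t$ onto $\mathcal D$ and compute the solution $z$ of (1). Throughout the block, execute $\tilde z_t=z+\rho\xi_t$ and set $b_{t+1}=b_t+\eta(Y_t-b_t^\top\tilde z_t)\tilde z_t$.

### 3.3 Theoretical results

The mechanism is deterministic, and it is present in any graph.

**Lemma 3.1 (Ratchet).** *Let the altered variables $Z_1$ and $Z_i$ have the same single child in the altered graph, with estimated edge coefficients $b_1\ne0$ and $b_i$. Suppose $r=w_1/w_i>1$, and define*

$$
u(b)=|b_i|/|b_1|^r .
$$

*Let $z$ solve (1), let $s\in\mathbb R$, and put $(b_1',b_i')=(b_1+sz_1,\,b_i+sz_i)$. If $\lambda=sz_1/b_1$ satisfies $|\lambda|\le1/(2r)$, then*

$$
u(b')\le u(b)\exp\big(-\tfrac29r(r-1)\lambda^2\big).
$$

A gradient step multiplies $b_1$ by $1+\lambda$ and $b_i$ by $1+r\lambda$. The cheaper variable thus receives larger relative shocks, and it loses ground for either sign of $\lambda$. The loss is of second order in $\eta$, so the usual mean differential equation does not detect it.

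**Theorem 3.2 (Collapse).** *Run Algorithm 1 with $N=1$ and $\rho=0$, with no restriction on the speed of the environment. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\sum_{i\ge2}\big(b_{t,i}^2+z_{t,i}^2\big)\le \frac C\delta\,e^{-c\eta^2t}\qquad\text{for all }t\ge0.
$$

*In particular, the alteration of every variable except $Z_1$ tends to zero almost surely.*

Lack of identifiability does not explain this by itself. Any $\rho>0$ excites all the altered variables in every round, yet the collapse can persist.

**Theorem 3.3 (Exploration threshold).** *Run Algorithm 1 with $N=1$ in an environment of speed $\Delta$. Put $\gamma=\eta+\Delta/\eta+1/(\eta^2T)$.*

*(a) $\langle\|\tilde z-z^\dagger\|^2\rangle\le C(\gamma+\rho^2+\rho^4/\eta^2)$.*

*(b) If $\rho>0$, then $\langle\|\tilde z-z^\star\|^2+\|b-\beta\|^2\rangle\le C(\rho^2+\gamma/\rho^2)$.*

*(c) If $|\beta_{t,2}|\ge\beta_{\min}>0$ for all $t$, $\rho\le\rho_0$ and $T\ge C/\eta^2$, then $\langle\|b-\beta\|\rangle\ge c\eta/(\eta+\rho^2)$.*

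*(d) $\langle\mathbf 1\{Y\in\mathcal S\}\rangle\ge\tau-C(\gamma+\rho^2)$.*

Take $\Delta=O(\eta^2)$, let $T\to\infty$, and then let $\eta,\rho\to0$. Under the condition on $\beta_{t,2}$, the estimation error vanishes if and only if $\rho^2/\eta\to\infty$. In that case the alterations approach $z^\star$. If instead $\rho^2/\eta\to0$, they approach $z^\dagger$. By (d), the success frequency reaches its target in both cases, so monitoring it gives no warning.

This does not contradict the tracking bound in Theorem 3.3 of [3]. That bound has a term of order $\eta/\mu$, where $\mu$ is the smallest eigenvalue of the Hessian of the expected loss in a round. Since $z_t$ is parallel to $W^{-1}b_t$, we have $\mu\le\rho^2$. The bound is therefore vacuous here without exploration, and part (c) shows that a dependence on $\eta/\rho^2$ is real.

The ensemble does not prevent the collapse. For the next result we remove all restrictions on $b$ except the known sign, and use the domain $\mathcal B_\infty=\{\|a\|\le A\}\times[b_-,\infty)\times\mathbb R^{d-1}$.

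**Theorem 3.4 (Ensemble).** *Fix $N$ and $K\ge1$. Run Algorithm 1 with $\rho=0$, projection onto $\mathcal B_\infty$, and step sizes in $[\eta,K\eta]$, in an environment of speed $\eta^2$. Let $\eta\to0$ with $\alpha=o(\eta^{3/2})$. There are $c,C$ such that, for all fixed $L,\delta>0$, with probability tending to one,*

$$
\|z_t-z_t^\dagger\|\le Ce^{-c\eta^2t}+\delta
$$

*holds for all but a fraction $\delta$ of the rounds $t<L/\eta^2$.*

The choice $\alpha=\sqrt{\ln N/T}$ of [3] meets the condition when $T\gg\eta^{-3}$.

Now consider any graph and any polytope, with $\rho=0$. Let $Z_1,Z_i$ be as in Lemma 3.1, with child $V$ of noise variance $\sigma^2>0$. Let $\theta_t$ and $p_t$ be the coefficients and parents of $V$. Here $\mathbb E_t$ conditions on the past and the current parameters only. Call round $t$ *$K$-regular* if the following hold.

- $\theta_t$ and all $\hat\theta_t^k$ have norm at most $K$, and the ball of radius $1/K$ around each $\hat\theta_t^k$ lies in the domain.
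- The expensive variable is in use: $|b_{t,1}|\ge1/K$ and $\mathbb E_tz_{t,1}^2\ge1/K$.
- $\mathbb E_t\exp(\|p_t\|^2/K)\le K$.

**Theorem 3.5 (General graphs).** *Let the step sizes for $V$ lie in $[\eta,K\eta]$. Let $G_t$ be the event that rounds $0,\dots,t$ are $K$-regular. Then*

$$
\mathbb E\big[|b_{t,i}|\mathbf 1_{G_t}\big]\le C\big(e^{-c\eta^2t}+\alpha/\eta^2+e^{-c/\eta}\big),
$$

*where the constants depend only on $K,r,\sigma$.*

So when $\alpha\ll\eta^2$, a run either stops being regular or concludes that the cheaper variable has almost no effect. Regular runs stay away from the boundary, which shows that the projection is not the cause.

Finally we measure what the ratchet costs under drift. Consider the direct model without contexts. Fix a closed ball $\Theta\subset\mathcal D$ of positive radius on which $\|\beta\|\le\beta_{\max}$ and $\beta_2\ge\beta_{\min}>0$. Define the risk

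$$
\mathcal R_\Delta=\limsup_{T\to\infty}\ \sup\ \langle\|\tilde z-z^\star\|^2\rangle,
$$

where the supremum is over sequences in $\Theta$ of speed $\Delta$. Up to constants, this is the excess cost when the deviation of the mean outcome from $h$ is valued at its Lagrange multiplier, because

$$
(z-z^\star)^\top W(z-z^\star)=z^\top Wz-z^{\star\top}Wz^\star+\frac{2h}{Q(\beta)}(h-\beta^\top z).
$$

**Theorem 3.6 (Rates under drift).** *Let $0<\Delta\le\Delta_0$.*

*(a) Algorithm 1 with $N=1$ has $\mathcal R_\Delta\ge c\Delta^{1/3}$ for every $\eta\le\eta_0$ and every $\rho\in[0,1]$.*

*(b) Algorithm 2 has $\mathcal R_\Delta\le C\big(\eta+\rho^2+\Delta^2/(\eta^2\rho^4)\big)$. This is $O(\Delta^{2/5})$ for $\eta=\rho^2=\Delta^{2/5}$.*

*(c) Every policy has $\mathcal R_\Delta\ge c\Delta^{2/5}$.*

## 4 Related work

**Rehearsal learning.** The AUF problem and the structural rehearsal model come from [1, 2]. Costs, drift and the loop studied here come from [3]. Recent work develops non-parametric methods [6] and replaces the graph by an order [7]. We know of no earlier result on which variables the loop selects.

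**Adaptive control.** It is classical that acting on estimates as if they were true can be suboptimal. Lin, Kumar and Seidman [4] and Polderman [5] studied the set of possible limits for cost criteria that penalize control. Lai and Robbins [8] and Keskin and Zeevi [9] proved incomplete learning for least squares. The closest precursor in spirit is Becker, Kumar and Wei [10]. For minimum variance control they found that gradient updates are orthogonal to the estimate, so its norm is pathwise monotone. There the limiting controller is optimal. Our statistic is different, and it selects one explicit suboptimal alteration from every starting point. Mejia Uzeda and Broucke [11] select among redundant parameters deliberately, by modifying a continuous-time gradient law.

**Implicit bias of gradient noise.** Finite steps and noise can break conservation laws [12, 13], move iterates along a manifold of minimizers [14], and attract them to invariant sets [15]. We take the word "collapse" from [15]. In those works the effect comes from the parametrization of the model. Our regression is linear, and the effect comes from the cost-minimizing choice of the data.

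**Other related topics.** Theorem 3.3(b) uses the standard analysis of OGD under drift [16]. The distinction between greedy and lazy deployment is from performative prediction [17]. Theorem 3.6(c) uses the usual blockwise testing argument for non-stationary optimization [18]. The new ingredient in the separation is Theorem 3.6(a).

## 5 An example

We report no simulations. The figures below follow from the theorems.

Take two equally effective variables, $\beta=(1,1)$, with $w=(10,3)$, no context and no drift. The optimal alteration is $z^\star=h(3/13,10/13)$, at cost $30h^2/13$. Start OGD at the true $\beta$. Its first alteration is optimal, but it then abandons the cheap variable and approaches $z^\dagger=(h,0)$. This costs $10h^2$, which is $13/3$ times the minimum.

Now add exploration with $\rho=\eta$. As $\eta\to0$, Algorithm 1 still approaches $z^\dagger$ in the long run. Algorithm 2, with the same step size and the same exploration, approaches $z^\star$.

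The limit even depends on units. Measuring $Z_2$ in units twice as large leaves the decision problem unchanged but turns $w_2$ into $12$. With the domain set up accordingly, the algorithm now abandons $Z_1$.

## 6 Conclusion

Minimal-cost alteration and gradient estimation, run together, form a ratchet that favors the most expensive variable. Exploration overcomes it only when its variance dominates the step size. Lazy alteration avoids it and attains the minimax rate under drift.

Our results have limits. They assume small step sizes, a cost centered at zero, no bounds on the altered values, and an alteration in every round. Unaltered rounds would supply exploration of their own. Theorem 3.4 covers a number of rounds of order $\eta^{-2}$, and Theorem 3.5 is conditional on regularity. Theorem 3.6(a) concerns a single learner, and the optimal tuning of Algorithm 2 requires knowing $\Delta$.

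## References

[1] Z.-H. Zhou. Rehearsal: Learning from prediction to decision. *Frontiers of Computer Science*, 16(4), 2022.

[2] T. Qin, T.-Z. Wang, and Z.-H. Zhou. Rehearsal learning for avoiding undesired future. *NeurIPS*, 2023.

[3] W.-B. Du, T. Qin, T.-Z. Wang, and Z.-H. Zhou. Avoiding undesired future with minimal cost in non-stationary environments. *NeurIPS*, 2024.

[4] W. Lin, P. R. Kumar, and T. I. Seidman. Will the self-tuning approach work for general cost criteria? *Systems & Control Letters*, 6, 1985.

[5] J. W. Polderman. A note on the structure of two subsets of the parameter space in adaptive control problems. *Systems & Control Letters*, 7:25–34, 1986.

[6] W.-B. Du, T.-Z. Wang, H.-J. Ye, and Z.-H. Zhou. Non-parametric rehearsal learning via conditional mean embeddings. arXiv:2605.08999, 2026.

[7] Y.-X. Tao, T.-Z. Wang, and Z.-H. Zhou. Order-based rehearsal learning. arXiv:2605.04955, 2026.

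[8] T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. *Advances in Applied Mathematics*, 3, 1982.

[9] N. B. Keskin and A. Zeevi. On incomplete learning and certainty-equivalence control. *Operations Research*, 66(4), 2018.

[10] A. H. Becker, P. R. Kumar, and C.-Z. Wei. Adaptive control with the stochastic approximation algorithm: Geometry and convergence. *IEEE Transactions on Automatic Control*, 30(4), 1985.

[11] E. Mejia Uzeda and M. E. Broucke. Adaptive load balancing with quadratic cost: Extended version. arXiv:2612.17274, 2026.

[12] D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, and H. Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. arXiv:2012.04728, 2020.

[13] L. Ziyin, M. Wang, H. Li, and L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. arXiv:2402.07193, 2024.

[14] Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

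[15] F. Chen, D. Kunin, A. Yamamura, and S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. arXiv:2306.04251, 2023.

[16] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui. Stochastic optimization under distributional drift. *Journal of Machine Learning Research*, 24(147), 2023.

[17] C. Mendler-Dünner, J. Perdomo, T. Zrnic, and M. Hardt. Stochastic optimization for performative prediction. *NeurIPS*, 2020.

[18] O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 63(5), 2015.

## A Proofs

### A.1 Proof of Lemma 3.1

The constraint in (1) depends on $(z_1,z_i)$ only through $b_1z_1+b_iz_i$. Moving in the direction $(b_i,-b_1)$ therefore preserves feasibility, and optimality gives $w_1z_1b_i=w_iz_ib_1$. This identity also holds for the default $z=0$. Hence $b_1'=b_1(1+\lambda)$ and $b_i'=b_i(1+r\lambda)$.

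So $u(b')=u(b)e^{f(\lambda)}$, where $f(\lambda)=\ln(1+r\lambda)-r\ln(1+\lambda)$. We have $f(0)=0$ and

$$
f'(\lambda)=-\frac{r(r-1)\lambda}{(1+r\lambda)(1+\lambda)} .
$$

For $|\lambda|\le1/(2r)$ the denominator lies in $(0,9/4]$. Integrating gives $f(\lambda)\le-\frac29r(r-1)\lambda^2$. ∎

### A.2 Supporting results

We omit the index $t$ when it is clear. Define the mean residual

$$
m=(\theta-\hat\theta)^\top(x,z)=\beta^\top z-g_t=h_t-g_t+(\beta-b)^\top z .
$$

Both $h_t$ and $g_t$ lie in $[h-A,2h]$. For $\hat\theta\in\mathcal B_\infty$, formula (4) and Cauchy–Schwarz give

$$
\|z\|\le C,\qquad|\beta^\top z|\le2h\sqrt{\frac{Q(\beta)}{Q(b)}}\le\frac{2h\beta_{\max}\sqrt{w_1/w_{\min}}}{\|b\|}.
$$

By the assumption on $R$,

$$
\|b\|\ge R/2\quad\Longrightarrow\quad m\le-(h-A)/2. \tag{6}
$$

With $\omega=h_t/(w_1Q(b))$ we also have

$$
z_1=\omega b_1,\qquad z_i=r_i\omega b_i,\qquad c/\|b\|^2\le\omega\le C. \tag{7}
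$$

Since $\beta_1(z_1-z_1^\dagger)=m-\sum_{i\ge2}\beta_iz_i$, it follows that

$$
\|z-z^\dagger\|\le C\Big(|m|+\sum_{i\ge2}|b_i|\Big). \tag{8}
$$

The map $b\mapsto W^{-1}b/Q(b)$ is smooth away from $0$, with smooth inverse $v\mapsto Wv/(v^\top Wv)$. It is therefore bi-Lipschitz on $\mathcal D$. Together with the last expression for $m$, this gives

$$
\|z-z^\star\|\le C(|m|+\|b-\beta\|)\qquad\text{for }\hat\theta\in\mathcal B. \tag{9}
$$

Lemma 3.1 does not cover large Gaussian steps, or projection at the face $b_1=R$. We handle both with a modified statistic. Fix $i\ge2$, write $r=r_i$, and define for $b_1>0$

$$
U(b)=b_i^2F(b_1),\qquad F(b_1)=b_1^{-2r}e^{\psi(b_1)},\qquad\psi(b_1)=4r\,(b_1/R-1/2)_+^4 .
$$

The function $F$ is $C^3$, and $cb_i^2\le U(b)\le Cb_i^2$ on $\mathcal D$. Moreover, $F$ is decreasing on $(0,R/2]$. It is nondecreasing on $[R,\infty)$, since there $\psi'\ge2r/R$. Hence

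$$
U(\Pi_{\mathcal D}b)\le U(b)\qquad\text{whenever }b_1>0. \tag{10}
$$

**Lemma A.1.** *For Algorithm 1 with $N=1$,*

$$
\mathbb E_tU(b_{t+1})\le(1-c\eta^2)U(b_t)+C\eta\rho^2|b_{t,i}|\,\|b_t-\beta_t\|+C\eta^2\rho^2 .
$$

*Proof.* Put $v=z+\rho\xi$. Then $b_{t+1}=\Pi_{\mathcal D}(b+\eta ev)$, where $e=m+\rho(\beta-b)^\top\xi+\varepsilon$. Direct calculation gives

$$
\mathbb E_t[ev]=mz+\rho^2(\beta-b),\qquad\mathbb E_t[e^2\xi]=2\rho m(\beta-b),\qquad\mathbb E_te^2\ge\sigma^2,\qquad\mathbb E_t|e|^3\le C. \tag{11}
$$

*Step 1: expansion.* Let $H=\nabla^2U(b)$. We claim that for every real $s$,

$$
U(\Pi_{\mathcal D}(b+sv))\le U(b)+s\nabla U(b)^\top v+\tfrac12s^2v^\top Hv+C(b_i^2+\rho^2)|s|^3. \tag{12}
$$

Choose a constant $s_0>0$ such that $s_0|v_1|\le b_-/2$ always holds. By (7), $|v_i|\le C(|b_i|+\rho)$. So for $|s|\le s_0$, the function $s\mapsto(b_i+sv_i)^2F(b_1+sv_1)$ and its first three derivatives are bounded by $C(b_i^2+\rho^2)$. On this range, (12) follows from (10) and Taylor's theorem.

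For $|s|>s_0$, the left side of (12) is at most $C(b_i+sv_i)^2$. This quantity and the absolute value of the Taylor polynomial are both at most $C(b_i^2+\rho^2)|s|^3$. The claim follows.

Now set $s=\eta e$ and take expectations. By (11) and the bounds $\|\nabla U\|\le C|b_i|$ and $\|H\|\le C$,

$$
\begin{aligned}
\mathbb E_tU(b_{t+1})\le{}&(1+C\eta^3)U+\eta m\nabla U^\top z+\tfrac12\eta^2(\mathbb E_te^2)\,z^\top Hz\\
&+C\eta\rho^2|b_i|\,\|b-\beta\|+C\eta^2\rho^2 .
\end{aligned} \tag{13}
$$

*Step 2: derivatives along $z$.* By (7), for small $s$,

$$
U(b+sz)=U(b)\,\frac{(1+r\omega s)^2}{(1+\omega s)^{2r}}\,e^{\psi(b_1+sz_1)-\psi(b_1)} .
$$

Differentiating at $s=0$ gives

$$
\nabla U^\top z=Uz_1\psi',\qquad z^\top Hz=U\big(-2r(r-1)\omega^2+z_1^2(\psi''+\psi'^2)\big).
$$

On $\mathcal D$, both $\omega$ and $z_1$ lie between positive constants. Put $\nu=(b_1/R-1/2)_+$. By (6), $mz_1\psi'\le-c\nu^3$. Also $\psi''+\psi'^2\le C\nu^2$. The right side of the first line of (13) is thus at most

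$$
U\big(1-c\eta^2+C\eta^3+C\eta^2\nu^2-c\eta\nu^3\big).
$$

Since $\sup_{\nu\ge0}(C\eta^2\nu^2-c\eta\nu^3)=O(\eta^4)$, the lemma follows for small $\eta_0$. ∎

### A.3 Proof of Theorem 3.2

For $\rho=0$, Lemma A.1 shows that $(1-c\eta^2)^{-t}U(b_t)$ is a nonnegative supermartingale. Its initial value is at most $C$. By the maximal inequality, it stays below $Cd/\delta$ forever with probability at least $1-\delta/d$. Take a union bound over $i\ge2$, and use $b_i^2\le CU$ and (7). ∎

### A.4 Proof of Theorem 3.3

Projection is nonexpansive, and $(\theta_t-\hat\theta_t)^\top p_t=m+\rho(\beta-b)^\top\xi$. Therefore

$$
\mathbb E_t\|\hat\theta_{t+1}-\theta_{t+1}\|^2\le\|\hat\theta_t-\theta_t\|^2-2\eta\big(m^2+\rho^2\|b-\beta\|^2\big)+C\eta^2+C\Delta .
$$

Summing over $t<T$ gives

$$
\langle m^2\rangle+\rho^2\langle\|b-\beta\|^2\rangle\le C\gamma. \tag{14}
$$

Summing Lemma A.1 gives, for each $i\ge2$,

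$$
\langle b_i^2\rangle\le\frac C{\eta^2T}+\frac{C\rho^2}\eta\big\langle|b_i|\,\|b-\beta\|\big\rangle+C\rho^2. \tag{15}
$$

(a) Since $\|b-\beta\|\le C$, the middle term on the right of (15) is at most $\frac12\langle b_i^2\rangle+C\rho^4/\eta^2$. Combine the resulting bound on $\langle b_i^2\rangle$ with (8), (14) and $\|\tilde z-z\|^2=d\rho^2$.

(b) This follows from (9) and (14).

(c) We have $b_2^2\ge\beta_{\min}^2-2R\|b-\beta\|$. Inserting this in (15) gives

$$
\beta_{\min}^2\le C(1+\rho^2/\eta)\langle\|b-\beta\|\rangle+C\rho^2+C/(\eta^2T).
$$

Under the hypotheses, the last two terms sum to at most $\beta_{\min}^2/2$.

(d) We have $Y=h+m+\rho\beta^\top\xi+\varepsilon$ and $[h-\kappa,h+\kappa]\subseteq\mathcal S$. The function $y\mapsto\mathbb P(|y+\varepsilon|\le\kappa)$ is even, equals $\tau$ at $0$, and has a bounded second derivative. It is therefore at least $\tau-Cy^2$. Put $y=m+\rho\beta^\top\xi$ and apply (14). ∎

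### A.5 Proof of Theorem 3.4

Sums and maxima range over $t\le\lceil L/\eta^2\rceil$. The stochastic order symbols $O_P$ and $o_P$ may depend on $L$, but $c$ and $C$ do not.

*Step 1: the base learners.* Put $J_t^k=\|\hat\theta_t^k-\theta_t\|^2$ and $m_t^k=(\theta_t-\hat\theta_t^k)^\top p_t$, so that $e_t^k=m_t^k+\varepsilon_t$. Since $\|p_t\|\le C$, for small $\eta$ we have

$$
\mathbb E_t\|\hat\theta_{t+1}^k-\theta_t\|^2\le J_t^k-\eta(m_t^k)^2+C\eta^2 .
$$

Young's inequality and the speed bound give $J_{t+1}^k\le(1+\eta^2)\|\hat\theta_{t+1}^k-\theta_t\|^2+2\eta^2$. So for a suitable constant $C_1$,

$$
\mathbb E_t[J_{t+1}^k+C_1]\le(1+\eta^2)(J_t^k+C_1)-\eta(m_t^k)^2 .
$$

Thus $(1+\eta^2)^{-t}(J_t^k+C_1)$ is a nonnegative supermartingale. The maximal inequality and summation yield

$$
\max_{t,k}J_t^k=O_P(1),\qquad\sum_{t,k}(m_t^k)^2=O_P(\eta^{-1}). \tag{16}
$$

*Step 2: the weights.* Subtracting $\varepsilon_t^2/2$ from every loss leaves the weight update unchanged. Differentiating the updated weights in $\alpha$ then gives

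$$
\|\pi_{t+1}-\pi_t\|_1\le\alpha\max_k\big|(e_t^k)^2-\varepsilon_t^2\big|. \tag{17}
$$

We have $|(e_t^k)^2-\varepsilon_t^2|\le(m_t^k)^2+2|m_t^k\varepsilon_t|$. By (16) and Cauchy–Schwarz,

$$
\sum_t\|\pi_{t+1}-\pi_t\|_1=O_P(\alpha\eta^{-3/2})=o_P(1).
$$

*Step 3: the ratchet.* Fix $i\ge2$, and split the passage from $b_t$ to $b_{t+1}$ into three stages.

First, the unprojected steps, averaged with the old weights, move $b_t$ as in Lemma 3.1 with $\lambda_t=\omega_t\sum_k\pi_{t,k}\eta_ke_t^k$. By (16) and Gaussian tails, $\max_t|\lambda_t|=o_P(1)$. So the lemma applies in all rounds with probability tending to one.

Second, projection can only raise $b_1$ and leaves $b_i$ unchanged. It does not increase $u$.

Third, the weights change. By (16), $u$ has Lipschitz constant $O_P(1)$ on the convex hull of all the base estimates. By Step 2, the changes in $u$ at this stage sum to $o_P(1)$.

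Hence, uniformly in $t$,

$$
u(b_t)\le C\exp\Big(-c\sum_{j<t}\lambda_j^2\Big)+o_P(1). \tag{18}
$$

*Step 4: counting rounds.* Call a round *good* if $|m_t^k|\le\eta^{1/4}$ for all $k$. By (16), only $O_P(\eta^{-3/2})$ rounds are not good. In a good round, $m_t=\sum_k\pi_{t,k}m_t^k$ satisfies $|m_t|\le\eta^{1/4}$. Then (6) gives $\|b_t\|\le R/2$, and (7) gives $\omega_t\ge c$. If also $|\varepsilon_t|\ge\sigma$, then $|\lambda_t|\ge c\eta$.

By Kolmogorov's inequality, the number of $j<t$ with $|\varepsilon_j|\ge\sigma$ is at least $0.3t-O_P(\eta^{-1})$, uniformly in $t$. Therefore $\sum_{j<t}\lambda_j^2\ge c\eta^2t-o_P(1)$. In good rounds $|b_{t,i}|\le Cu(b_t)$, so (18) and (8) give the result. ∎

### A.6 Proof of Theorem 3.5

Work on $G_t$. Let $\varepsilon_t$ be the noise of $V$, and put $M=1+\|p_t\|^2+\varepsilon_t^2$. Then $|e_t^k|\le C\sqrt M$ and $\mathbb E_te^{cM}\le C$. For a small constant $c_0$, let $E=\{\eta M\le c_0\}$. Its complement has conditional probability at most $Ce^{-c/\eta}$.

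Put $\lambda=(z_{t,1}/b_{t,1})\sum_k\pi_{t,k}\eta_ke_t^k$, so that $|\lambda|\le C\eta M$. The noise $\varepsilon_t$ is independent of $p_t$, which includes $z_{t,1}$. Hence $\mathbb E_t\lambda^2\ge\eta^2\sigma^2/K^3$. For small $\eta$ it follows that $\mathbb E_t[\lambda^2\mathbf 1_E]\ge c\eta^2$.

On $E$, no base learner is projected and $|\lambda|\le1/(2r)$. Let $b'$ be the average of the new base estimates under the old weights. Lemma 3.1 gives $u(b')\le(1-c\lambda^2)u(b_t)$, and also $|b_1'|\ge1/(2K)$.

The function $u$ is bounded and Lipschitz on $\{|b_1|\ge1/(2K),\ \|b\|\le K\}$. So on $E\cap G_{t+1}$, inequality (17) gives $u(b_{t+1})\le u(b')+C\alpha M$. On $G_{t+1}\setminus E$ we use $u(b_{t+1})\le C$. Thus $f_t=\mathbb E[u(b_t)\mathbf 1_{G_t}]$ satisfies

$$
f_{t+1}\le(1-c\eta^2)f_t+C\alpha+Ce^{-c/\eta}.
$$

Iterate, absorb a factor $\eta^{-2}$ into $e^{-c/\eta}$, and use $|b_{t,i}|\le K^ru(b_t)$ on $G_t$. ∎

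### A.7 Proof of Theorem 3.6

Without contexts, $z_t$ and $z_t^\star$ are the images of $b_t$ and $\beta_t$ under the same bi-Lipschitz map of $\mathcal D$.

**(a)** Take a segment in $\Theta$ along which only $\beta_2$ varies, over an interval $[\beta^-,\beta^+]$ of fixed positive length. Let $\beta_t$ travel back and forth along it at constant speed, taking $n=\lceil(\beta^+-\beta^-)/\Delta\rceil$ rounds each way. For large $T$, put

$$
\ell=\langle\|\tilde z-z^\star\|^2\rangle,\qquad q=\langle\|b-\beta\|\rangle .
$$

Since $\ell=d\rho^2+\langle\|z-z^\star\|^2\rangle$, we have $\rho^2\le\ell$ and $q^2\le C\ell$. We may assume that $\ell$ is below a small constant, as otherwise there is nothing to prove. Theorem 3.3(c) then gives $\eta\le Cq(\eta+\rho^2)$. Because $q$ is small, this implies

$$
\eta\le Cq\rho^2. \tag{19}
$$

So the ratchet forces a small step size. We now show that a small step size cannot follow the drift. Let $f_t=\mathbb EU(b_t)$ with $i=2$. Lemma A.1 and (19) give

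$$
\frac1T\sum_{t<T}(f_{t+1}-f_t)_+\le C\eta\rho^2(q+\eta)\le Cq^2\rho^4\le C\ell^3 .
$$

In a constant fraction of rounds, $\beta_{t,2}$ lies in the lowest quarter of its interval. Then $\beta_{t+n,2}$ lies in the highest quarter, so $U(\beta_{t+n})-U(\beta_t)\ge c$. Also $|f_t-U(\beta_t)|\le C\,\mathbb E\|b_t-\beta_t\|$. Hence

$$
c\le\frac1T\sum_{t<T-n}\big(U(\beta_{t+n})-U(\beta_t)\big)_+\le Cq+\frac nT\sum_{t<T}(f_{t+1}-f_t)_+\le Cq+Cn\ell^3 .
$$

Since $q$ is small, $\ell\ge cn^{-1/3}\ge c\Delta^{1/3}$.

**(b)** Within a block, put $P_t=I-\eta\tilde z_t\tilde z_t^\top$. For small $\eta$ we have $\eta\|\tilde z_t\|^2\le1$, so $0\preceq P_t^2\preceq P_t$. Write $b_t-\beta_t=\zeta_t+\chi_t$, where $\chi=0$ at the start of the block and

$$
\zeta_{t+1}=P_t\zeta_t-(\beta_{t+1}-\beta_t),\qquad\chi_{t+1}=P_t\chi_t+\eta\varepsilon_t\tilde z_t .
$$

Condition on the history before the block and on all the $\xi_t$ in it. The regressors are then fixed, while the noises remain independent. This is where laziness is used. The vector $\chi_t$ is conditionally centered, and its conditional covariance is at most $\eta\sigma^2I$ by induction, because

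$$
\eta\sigma^2P_t^2+\eta^2\sigma^2\tilde z_t\tilde z_t^\top\preceq\eta\sigma^2I .
$$

Next, $\xi_t$ is independent of $(\zeta_t,z)$, so $\mathbb E\|P_t\zeta_t\|^2\le(1-\eta\rho^2)\mathbb E\|\zeta_t\|^2$.

Let $D_j$ be the root mean square of $\|b_t-\beta_t\|$ at the start of block $j$, after projection. Minkowski's inequality and nonexpansiveness give

$$
D_{j+1}\le e^{-1}D_j+n\Delta+\sigma\sqrt{d\eta}.
$$

Hence $D_j^2\le C(e^{-2j}+n^2\Delta^2+\eta)$. The expected loss in each round of block $j$ is at most $d\rho^2+C(D_j^2+n^2\Delta^2)$. Averaging over rounds proves (b).

**(c)** Let $\beta^\circ$ be the center of $\Theta$, let $z^\circ$ be its optimal alteration, and let $v$ be a unit vector orthogonal to $z^\circ$. Put $n=4\lceil\Delta^{-4/5}\rceil$ and $\delta=n\Delta$. Then $\delta\asymp\Delta^{1/5}$ and $n\delta^4\le C$.

Split time into blocks of length $n$, and draw an independent fair bit $\iota$ for each block. At position $k\in\{0,\dots,n-1\}$ of the block, set

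$$
\beta_t=\beta^\circ+\iota\,\Delta\min(k,n-k)\,v .
$$

Every such sequence has speed $\Delta$, and it lies in $\Theta$ if $\Delta_0$ is small.

Fix a block and condition on everything before it. Let $\mathbb P^\iota$ be the law of the block given its bit, and let $\Lambda=\sum_t\|\tilde z_t-z^\circ\|^2$, summed over the block. Under $\mathbb P^0$ the loss of the block is $\Lambda$. Since $v^\top z^\circ=0$, the chain rule gives

$$
\mathrm{KL}(\mathbb P^0\|\mathbb P^1)\le\frac{\delta^2}{2\sigma^2}\sum_t\mathbb E^0(v^\top\tilde z_t)^2\le\frac{\delta^2}{2\sigma^2}\,\mathbb E^0\Lambda .
$$

Suppose $\mathbb E^0\Lambda\le c_0n\delta^2$ for a small constant $c_0$. Then the divergence is at most $Cc_0$. By the inequalities of Markov and Pinsker, $\mathbb P^1(\Lambda\le4c_0n\delta^2)\ge1/2$.

When $\iota=1$, we have $\sum_t\|z_t^\star-z^\circ\|^2\ge c_1n\delta^2$ for a constant $c_1>0$. On the event just described, the triangle inequality bounds the loss below by $(\sqrt{c_1}-2\sqrt{c_0})^2n\delta^2$.

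Thus, for small $c_0$, at least one value of the bit gives expected block loss at least $cn\delta^2$. Averaging over the bits and the blocks shows that, for every $T\ge n$, some sequence has average loss at least $c\delta^2\ge c\Delta^{2/5}$. ∎
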